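\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\pr}{\mathbin{\bindnasrepma}}
\newcommand{\then}{\mathbin{;}}
\newcommand{\red}{\mathrel{\triangleright}}
\newcommand{\lts}[1]{\xrightarrow{#1}}
\newcommand{\out}[2]{\xrightarrow{#1\mid\overline{#2}}}
\newcommand{\new}[1]{{\textstyle\bigwedge}#1.}
\newcommand{\sel}[1]{{\textstyle\bigvee}#1.}
\newcommand{\st}[1]{\underline{#1}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\fn}{\mathrm{fn}}
\newcommand{\bn}{\mathrm{bn}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\Rel}{\mathrel{\mathcal{R}}}

\title{A Short Soundness Proof for Bisimulation\\ in a Corrected Calculus for Linked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
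\maketitle

\begin{abstract}
Horne and Sassone model RDF data and SPARQL queries in a process calculus. Their main theorem states that bisimilar processes are contextually equivalent. A short, self-contained proof is presented. Since reading a triple does not consume it, an output transition is just a decomposition of a process. One move of the bisimulation game therefore opens every blank node that a reduction needs, after which the reduction is replayed directly. Neither elimination of extrusion nor a congruence proof for bisimulation is required. Three counterexamples show that the theorem is false for the rules exactly as printed. It is proved here for all processes and contexts under three corrections: a query rule must answer its query; the context rules cover inputs; and either a select cannot guess a blank node, or empty outputs are permitted.
\end{abstract}

\section{Introduction}

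Linked Data is published as triples, which refer to resources by URIs and by local names called blank nodes. A query over such data is often rewritten before it is run, for instance to divide it between servers. A rewrite is safe when no surrounding program can detect it. Horne and Sassone~\cite{HS11} make this precise in a calculus that contains both stored RDF triples and SPARQL queries. Safety is contextual equivalence, which is defined by reductions. Particular rewrites are checked by bisimulation, which is defined by labelled transitions. Their main theorem~\cite[Theorem~1]{HS11} connects the two: bisimilar processes are contextually equivalent.

Their proof rests on three lemmas, whose proofs are deferred to Horne's thesis~\cite{Horne11}. The first removes scope extrusion from derivations. The second identifies reductions with unit labelled transitions. The third shows that bisimulation is a congruence. The second corresponds to the Harmony Lemma of the $\pi$-calculus~\cite{SW01}, whose standard proof must also show that structural congruence is a bisimulation. Cecilia and Momigliano~\cite{CM24} document the long case analysis involved.

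This paper takes a shorter route, which exploits the persistence of stored triples. An output changes nothing except that it strips off some quantifiers. So, when a process takes part in a reduction, it can first be asked to output the triples and blank nodes that the reduction uses. A bisimilar process must match this output, and so has a matching decomposition. The reduction can then be copied with no further extrusion. No rules are permuted and no bisimulation is constructed, either for contexts or for structural congruence. What remains is four short inductions and an argument with two cases.

The statement needs care, since the theorem fails for the printed rules. Two failures are slips with evident corrections, called (A) and (B) below. The third is more substantial: a select can guess a blank node that no label reveals. One may forbid the guess (C1), or keep it and let labels reveal the blank node (C2). A single proof covers both choices, with no restriction on processes or contexts. The counterexamples, and the comparison of proofs, refer to the text of~\cite{HS11}. The full texts of the thesis and of a later article on a calculus with updates~\cite{HS14} were not available for comparison.

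Several ingredients are familiar. Reading a process as a multiset under restrictions goes back to the chemical abstract machine~\cite{BB92}. Lemmas~\ref{lem:labels} and~\ref{lem:local} adapt standard decomposition lemmas for the $\pi$-calculus, such as Lemmas~1.1--1.3 and~2.7 of~\cite{CM24}. Labels are understood as contexts that enable a reduction, as by Leifer and Milner~\cite{LM00}. Closing a relation under contexts in advance is in the spirit of up-to techniques~\cite{San98}. No result of these works, or of~\cite{HS11}, is assumed.

Section~\ref{sec:syntax} recalls the calculus and its reduction system. Section~\ref{sec:lts} recalls the labelled transitions and relates them to reductions. Section~\ref{sec:sound} proves the theorem and gives the counterexamples.

\section{A syntax and semantics for the calculus}
\label{sec:syntax}

The definitions are those of~\cite{HS11}, with the conventions on names made explicit and each correction marked.

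\subsection{A syntax for queries and processes}

Triples $C,D$ and constraints $\phi$ are built from names, literals and variables. The constraints include true, $\I$, and false, $0$. Queries and processes are as follows.
\begin{align*}
U,V &::= C \mid \phi \mid U\oplus U \mid U\otimes U \mid \sel{x}U \mid {*U} \mid U\then P\\
P,Q,R &::= \bot \mid P\pr P \mid \new{a}P \mid U \mid \st{C}
\end{align*}
The query $C$ asks for a triple, whereas $\st C$ stores one. A select $\sel{x}U$ binds a variable, which is a place holder for a name or for a literal. The two sorts of select are written alike, and $v$ ranges over values of the appropriate sort. A term is \emph{closed} if it has no free variables; it may have free names $\fn(P)$. Only closed terms take steps.

The quantifier $\new{a}P$ binds a name from an infinite set of \emph{blank names}. As alpha conversion requires, blank names do not occur in the alias assumptions, and satisfaction of constraints, $\vDash\phi$, is invariant under permuting them. All relations below inherit this invariance. Terms are identified up to alpha conversion, and bound names are chosen distinct from each other and from all other names under discussion. For a finite set $\alpha$ of blank names, $\new{\alpha}P$ quantifies each of them.

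The alias assumptions generate a preorder $\sqsubseteq$ on names, which extends pointwise to triples. Finite multisets of triples $E,F,G$ are written using $\otimes$ and $\I$. Write $E\sqsubseteq F$ when their members can be paired off by $\sqsubseteq$. Since blank names have no aliases,
\begin{equation}\label{eq:blank}
E\sqsubseteq F \text{ implies that $E$ and $F$ contain the same blank names.}
\end{equation}
The process $\st E$ stores the triples of $E$ in parallel, and is $\bot$ when $E$ is empty.

A process is a tree of pars and quantifiers, whose leaves are queries, stored triples or $\bot$. The leaves other than $\bot$ are its \emph{components}, and $\bn(P)$ is the set of names quantified in this tree. For $\delta\subseteq\bn(P)$, the process $P\setminus\delta$ is $P$ with the quantifiers for $\delta$ erased, and $P^\circ=P\setminus\bn(P)$. For a component $U$, the process $P[X/U]$ has $X$ in place of that one leaf. This replacement is literal, so quantifiers of $P$ may capture names of $X$.

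\subsection{A reduction system}

Structural congruence $\equiv$ is the equivalence generated by the following laws, applied wherever a process may appear. Par is associative and commutative with unit $\bot$, and
\[
\new{a}\bot\equiv\bot
\qquad
\new{a}\new{b}P\equiv\new{b}\new{a}P
\qquad
(\new{a}P)\pr Q\equiv\new{a}(P\pr Q)\quad\text{if } a\notin\fn(Q).
\]
The last condition is misprinted as $a\notin\fn(P)$ in~\cite{HS11}. It follows from the laws that $P\equiv\new{\delta}(P\setminus\delta)$, and that unused quantifiers may be added or removed. Reductions, also called commitments, are defined in Fig.~\ref{fig:red}, up to $\equiv$ on both sides. The blank node rule with $P=P'=\bot$ shows that quantifiers preserve commitments.

\begin{figure}[ht]
\begin{gather*}
\frac{C\sqsubseteq D}{\st C\pr D\red\st C}
\qquad
\frac{\vDash\phi}{\phi\red\bot}
\qquad
{*U}\red\bot
\qquad
\frac{P\pr U_i\red Q}{P\pr(U_0\oplus U_1)\red Q}
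\qquad
\frac{P\pr U\red P'\quad Q\pr V\red Q'}{P\pr Q\pr(U\otimes V)\red P'\pr Q'}
\\[8pt]
\frac{P\pr U\red Q}{P\pr{*U}\red Q}
\qquad
\frac{P\pr({*U}\otimes{*U})\red Q}{P\pr{*U}\red Q}
\qquad
\frac{P\pr U\{v/x\}\red Q}{P\pr\sel{x}U\red Q}
\qquad
\frac{P\pr U\red Q}{P\pr(U\then R)\red Q\pr R}
\\[8pt]
\frac{P\red P'}{P\pr Q\red P'\pr Q}
\qquad
\frac{P\pr Q\red P'\pr Q'}{P\pr\new{a}Q\red P'\pr\new{a}Q'}\ a\notin\fn(P)\cup\fn(P')
\end{gather*}
\caption{Commitments. The axioms are ask, filter and weakening. The query rules are choose, tensor, dereliction, contraction, select and guard. The last two rules are context and blank node.}
\label{fig:red}
\end{figure}

In a derivation, each component on the left of a commitment is \emph{active} or \emph{idle}. The components of an axiom are active, as is the query displayed in the conclusion of a query rule. The components of $Q$ in the context rule are idle. Every other component keeps its status, both from premise to conclusion and under $\equiv$. The first correction says that a query rule really answers its query.
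\begin{itemize}
\item[(A)] The query displayed in each premise of a query rule must be active.
\end{itemize}
Without (A), an unrelated step can release a continuation whose guard is false.

\section{A labelled transition system for the calculus}
\label{sec:lts}

An input label $E$ lists triples required from the context. An output label $\alpha\mid\overline E$ lists triples offered to the context, and extrudes the blank names $\alpha$. An empty $\alpha$ is omitted, and $+$ is disjoint union. Inputs and outputs are distinct labels, even when $E$ is empty.

\subsection{Labelled transitions for queries and stores}

The rules are shown in Fig.~\ref{fig:lts}. The rules for queries are named after the corresponding commitment rules.

\begin{figure}[ht]
\begin{gather*}
\frac{C\sqsubseteq D}{D\lts{C}\bot}
\qquad
\frac{\vDash\phi}{\phi\lts{\I}\bot}
\qquad
{*U}\lts{\I}\bot
\qquad
\frac{U_i\lts{E}X}{U_0\oplus U_1\lts{E}X}
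\qquad
\frac{U\lts{E}X\quad V\lts{F}Y}{U\otimes V\lts{E\otimes F}X\pr Y}
\\[6pt]
\frac{U\lts{E}X}{{*U}\lts{E}X}
\qquad
\frac{{*U}\otimes{*U}\lts{E}X}{{*U}\lts{E}X}
\qquad
\frac{U\{v/x\}\lts{E}X}{\sel{x}U\lts{E}X}
\qquad
\frac{U\lts{E}X}{U\then R\lts{E}X\pr R}
\\[12pt]
\frac{C\sqsubseteq D}{\st C\lts{\overline D}\st C}
\qquad
\frac{P\out{\alpha}{E}P'}{\new{a}P\out{\alpha+a}{E}P'}
\qquad
\frac{P\lts{l}P'}{\new{a}P\lts{l}\new{a}P'}\ a\text{ not in }l
\\[6pt]
\frac{P\lts{l}P'}{P\pr Q\lts{l}P'\pr Q}\ l\text{ extrudes no name in }\fn(Q)
\\[6pt]
\frac{P\out{\alpha_0}{E}P'\quad Q\out{\alpha_1}{F}Q'}{P\pr Q\out{\alpha_0+\alpha_1}{E\otimes F}P'\pr Q'}\ \alpha_0\cap\fn(Q)=\alpha_1\cap\fn(P)=\emptyset
\\[6pt]
\frac{P\lts{F\otimes G}P'\quad Q\out{\alpha}{G}Q'}{P\pr Q\lts{F}\new{\alpha}(P'\pr Q')}\ \alpha\cap(\fn(P)\cup\fn(F))=\emptyset
\end{gather*}
\caption{Labelled transitions. The first two rows are for queries. The process rules are output, open, blank node context, par context, parallel outputs and close. Par context and close also have mirror images.}
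\label{fig:lts}
\end{figure}

The figure includes the second correction. The prose of~\cite{HS11} describes the context rules for transitions in general, but they are printed with output labels.
\begin{itemize}
\item[(B)] The two context rules apply to every label $l$.
\end{itemize}
The third correction concerns a query such as $\sel{x}(\I\then P)$, which reads nothing, yet can pass any blank name to $P$. Either of the following may be adopted.
\begin{itemize}
\item[(C1)] A select rule may substitute a blank name only if its premise reads that name. For a labelled transition, the name must occur on the label. For a commitment, it must occur free in an active stored triple.
\item[(C2)] The select rules are unchanged, and the empty output $P\lts{\overline{\I}}P$ is an axiom for every $P$.
\end{itemize}
Option (C2) does not affect commitments or the inputs of queries. It lets the open rule reveal any quantified name, even an unused one. Under (C1), since only select introduces names, induction on derivations gives:
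\begin{equation}\label{eq:noguess}
\text{if $U\lts{E}X$, then each blank name free in $X$ is free in $U$ or occurs in $E$.}
\end{equation}
The condition in (C1) holds automatically when every way of answering the query asks for a triple containing the selected variable. This is so for each select displayed in the example queries of~\cite{HS11}.

Until Section~\ref{sec:counter}, corrections (A), (B) and one of (C1) and (C2) are in force.

\subsection{A comparison of labels and commitments}

Say that $R$ \emph{holds} $F$ if $R\equiv\st E\pr R'$ for some $R'$ and some $E\sqsubseteq F$. The first lemma shows that an output is a decomposition of a process, and that an input can be answered by any process that holds its label.

\begin{lemma}[Meaning of labels]\label{lem:labels}\leavevmode
\begin{itemize}
\item[(a)] If $P\out{\alpha}{F}P'$, then $P\equiv\new{\alpha}P'$ and $P'$ holds $F$.
\item[(b)] If $P\lts{F}P'$ and $R$ holds $F$, then $P\pr R\red P'\pr R$.
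\end{itemize}
\end{lemma}

\begin{proof}
Both parts are by induction on the derivation.

(a) The axioms and open are immediate. For par context and parallel outputs, the side conditions allow the extruded quantifiers to move to the front. For blank node context, suppose $P'\equiv\st E\pr R'$ with $E\sqsubseteq F$. By~\eqref{eq:blank}, $a$ does not occur in $E$, so $\new{a}P'\equiv\st E\pr\new{a}R'$. Also $\new{a}P\equiv\new{\alpha}\new{a}P'$.

(b) By the context rule, it suffices to take $R=\st E$ with $E\sqsubseteq F$. If $P$ is a query, replace each rule by the commitment rule of the same name, dividing $E$ between the premises of each tensor. The ask axiom applies since $\sqsubseteq$ is transitive. Every component is active, so (A) holds, and~\eqref{eq:blank} transfers the condition in (C1).

Par context follows from the context rule. Blank node context follows from the blank node rule and~\eqref{eq:blank}. For close, with the premises of Fig.~\ref{fig:lts}, part (a) shows that $Q\equiv\new{\alpha}Q'$ and that $Q'\pr\st E$ holds $F\otimes G$. By induction, $P\pr Q'\pr\st E\red P'\pr Q'\pr\st E$. No name of $\alpha$ is free in $P$ or $E$, so the blank node rule gives
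\[
P\pr Q\pr\st E\;\equiv\;\new{\alpha}(P\pr Q')\pr\st E\;\red\;\new{\alpha}(P'\pr Q')\pr\st E.\qedhere
\]
\end{proof}

The second lemma locates a commitment among the components of the given process. Because the process is not first rearranged, there is no need to know how $\equiv$ affects the process rules of Fig.~\ref{fig:lts}.

\begin{lemma}[Commitments are local]\label{lem:local}
In a derivation of $P\red P'$, the active components of $P$ are one query $U$ and a multiset $E$ of stored triples. There is a transition $U\lts{E}X$ such that $P'\equiv\new{\gamma}(P^\circ[X/U])$, where $\gamma$ consists of $\bn(P)$ and possibly some fresh names.
\end{lemma}

\begin{proof}
The claim is unaffected by applying a law of $\equiv$ to $P$. Outside the components, a law only rearranges components and quantifiers, or adds or removes $\bot$ or an unused quantifier. The name of an unused quantifier counts as a fresh member of $\gamma$. Inside a component, a law acts within a continuation. The rules for queries substitute into continuations and release them, but never inspect them, so $X$ changes only up to $\equiv$.

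Now use induction on the derivation. Each axiom gives the labelled axiom of the same name. The context and blank node rules keep $U$, $E$ and $X$, and add $\bn(Q)$ and $a$, respectively, to $\gamma$.

For a query rule, (A) ensures that the induction hypothesis gives a transition of the query displayed in each premise. Apply the labelled rule of the same name. The condition in (C1) transfers, as the label consists of the active stored triples. Only tensor and guard change the target. With bound names chosen apart, their targets are, as required,
\begin{align*}
\new{\gamma_0}(P^\circ\pr X)\pr\new{\gamma_1}(Q^\circ\pr Y)&\equiv\new{(\gamma_0+\gamma_1)}(P^\circ\pr Q^\circ\pr(X\pr Y)),\\
\new{\gamma}(P^\circ\pr X)\pr R&\equiv\new{\gamma}(P^\circ\pr(X\pr R)).\qedhere
\end{align*}
\end{proof}

The third lemma builds transitions of a process from chosen components.

\begin{lemma}[Transitions from components]\label{lem:build}
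Let $E$ be a submultiset of the stored components of $P$.
\begin{itemize}
\item[(a)] Let $\bn(P)\cap\fn(E)\subseteq\delta\subseteq\bn(P)$. Under (C1), assume also that $E$ is nonempty and $\delta\subseteq\fn(E)$. Then $P\out{\delta}{E}P\setminus\delta$.
\item[(b)] Let $U$ be a component of $P$, with $U\lts{E\otimes F}X$ and $\bn(P)\cap\fn(E\otimes F)=\emptyset$. Then $P\lts{F}P[X/U]$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts are by induction on the tree $P$.

(a) If $E$ and $\delta$ are both empty, then (C2) is in force and its axiom applies. Otherwise $P$ is a stored triple, a quantifier or a par. A stored triple outputs itself. At a quantifier for $a$, use open if $a\in\delta$; if not, then $a\notin\fn(E)$ and blank node context applies. At a par, divide $E$ and $\delta$ between the sides. Use par context if one side receives nothing, and parallel outputs otherwise. A name bound on one side does not occur on the other, which gives both the hypotheses for the induction and the side conditions.

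(b) The case $P=U$ is given. At a quantifier, use blank node context. Suppose $P=P_0\pr P_1$, with $U$ in $P_0$, say, and divide $E$ as $E_0\otimes E_1$. By induction, $P_0\lts{F\otimes E_1}P_0[X/U]$. If $E_1$ is empty, use par context. Otherwise (a) gives $P_1\lts{\overline{E_1}}P_1$, and close applies.
\end{proof}

\section{Soundness of bisimulation for the calculus}
\label{sec:sound}

\subsection{Bisimulation and contextual equivalence}

Each operational semantics has its own equivalence.

\begin{definition}[Bisimulation]
Bisimulation $\sim$ is the largest symmetric relation on closed processes such that, whenever $P\sim Q$ and $P\lts{l}P'$, there is a transition $Q\lts{l}Q'$ with $P'\sim Q'$. Names extruded by $l$ are taken fresh for $Q$. Open processes are bisimilar when every closing substitution makes them so.
\end{definition}

Dropping the freshness proviso can only shrink $\sim$, so the theorem covers that reading too.

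A context $\K$ has one hole, in place of a process or a query, and may capture names and variables. It \emph{fits} $P$ if $\K[P]$ is well formed.

\begin{definition}[Contextual equivalence]
A relation $\Rel$ is \emph{reduction closed} if, for closed $P\Rel Q$, each commitment $P\red P'$ is matched by some $Q\red Q'$ with $P'\Rel Q'$. It is \emph{context closed} if $P\Rel Q$ implies $\K[P]\Rel\K[Q]$ for each $\K$ that fits both. Contextual equivalence $\simeq$ is the largest symmetric relation with both properties.
\end{definition}

Call $\K[A]$ and $\K[B]$ \emph{linked} when $A\sim B$. Let $\approx$ be the equivalence generated by links and $\equiv$. Links are preserved by substitutions and by permutations of blank names, because $\sim$ is. By construction, $\approx$ is preserved by any context that fits every process. In particular, it is preserved by par and by quantifiers.

\begin{lemma}[Linked queries]\label{lem:linked}
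If closed queries $U$ and $V$ are linked and $U\lts{E}X$, then $V\lts{E}Y$ for some $Y\approx X$.
\end{lemma}

\begin{proof}
Use induction on the derivation. Count a contraction and the tensor above it as one rule, whose two premises are transitions of $U$. If the context is just the hole, then $U\sim V$ and the claim is immediate. Otherwise $U$ and $V$ have the same outer connective. Try the same rule for $V$, with the same branch or selected value. The query in each premise is equal or linked to the one used for $U$, and so is the continuation of a guard. By induction, the premises hold with the same labels, so the rule applies. The targets are related since par preserves $\approx$.
\end{proof}

The theorem now follows by replaying a commitment across one link.

\begin{theorem}[Soundness of bisimulation]\label{thm:main}
Assume (A), (B) and either (C1) or (C2). For all processes $P$ and $Q$, if $P\sim Q$ then $P\simeq Q$.
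\end{theorem}

\begin{proof}
Let $M=\K[A]$ and $N=\K[B]$ be closed, with $A\sim B$, and let $M\red M'$. The main task is to find $N\red N'$ with $N'\approx M'$.

\emph{Locate the commitment.} If the hole lies strictly inside a query, let $P$ and $Q$ be the components of $M$ and $N$ that contain it. Otherwise let $P=A$ and $Q=B$. Thus
\begin{equation}\label{eq:pair}
P\sim Q,\quad\text{or $P$ and $Q$ are linked queries.}
\end{equation}
Moving the quantifiers of the surrounding tree to the front gives
\[
M\equiv\new{\alpha}(P\pr R),\qquad N\equiv\new{\alpha}(Q\pr R),\qquad \bn(R)=\emptyset.
\]
By Lemma~\ref{lem:local}, some component $U$ of $P\pr R$ has a transition $U\lts{E\otimes F}X$, where $E$ is stored in $P$ and $F$ is stored in $R$. Add the fresh names of that lemma to $\alpha$, so that $M'\equiv\new{\alpha}\new{\bn(P)}((P^\circ\pr R)[X/U])$. Put
\[
\delta=\bn(P)\cap\bigl(\fn(E)\cup(\fn(X)\setminus\fn(U))\bigr),\qquad P_1=P\setminus\delta.
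\]
If a name of $\bn(P)\setminus\delta$ is free in $X$, then it is free in $U$, so its original scope includes $U$. These quantifiers can therefore return to their places:
\begin{equation}\label{eq:target}
M'\equiv\new{\alpha}\new{\delta}((P_1\pr R)[X/U]).
\end{equation}

\emph{Open both sides.} There is a process $Q_1$ such that $Q\equiv\new{\delta}Q_1$, the process $Q_1$ holds $E$, and the pair $P_1,Q_1$ satisfies~\eqref{eq:pair}. If $E$ and $\delta$ are empty, take $Q_1=Q$. Otherwise $P$ is not a query, so $P\sim Q$. Under (C1), since $F$ contains no name of $\bn(P)$, property~\eqref{eq:noguess} gives $\delta\subseteq\fn(E)$, and hence $E$ is nonempty. So under either option Lemma~\ref{lem:build}(a) gives $P\out{\delta}{E}P_1$. Bisimulation gives $Q\out{\delta}{E}Q_1$ with $P_1\sim Q_1$, and Lemma~\ref{lem:labels}(a) gives the other two properties.

\emph{Replay the commitment.} Now $N\equiv\new{\alpha}\new{\delta}(Q_1\pr R)$. By~\eqref{eq:target}, it suffices to find a commitment of $Q_1\pr R$ whose target is related by $\approx$ to $(P_1\pr R)[X/U]$. No name of $\bn(P_1)$ occurs in $E\otimes F$, and $\bn(R)$ is empty, so Lemma~\ref{lem:build}(b) applies to whichever of $R$ and $P_1$ contains $U$.
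\begin{itemize}
\item If $U$ is in $R$, then $R\lts{E}R[X/U]$. Since $Q_1$ holds $E$, Lemma~\ref{lem:labels}(b) gives
\[Q_1\pr R\red Q_1\pr R[X/U]\approx P_1\pr R[X/U].\]
\item If $U$ is in $P_1$, then $P_1\lts{F}P_1[X/U]$. By bisimulation or Lemma~\ref{lem:linked}, $Q_1\lts{F}Y$ for some $Y\approx P_1[X/U]$. Since $R$ holds $F$, Lemma~\ref{lem:labels}(b) gives
\[Q_1\pr R\red Y\pr R\approx P_1[X/U]\pr R.\]
\end{itemize}

\emph{Conclude.} Commitments are thus matched across closed links, and they are matched across $\equiv$ by definition. Any chain of links and congruences between closed processes can be made closed by a substitution. Hence $\approx$ is reduction closed.

It remains to allow for holes that accept only queries, since a chain between two queries may pass through other processes. Let $S\Rel T$ mean that $\K[S]\approx\K[T]$ for each $\K$ that fits both. This relation is symmetric and context closed, and ${\sim}\subseteq{\Rel}\subseteq{\approx}$. If $S\Rel T$ are closed and $S\red S'$, then $T\red T'$ for some $T'\approx S'$. So also $T\red T'\pr\bot$. A context that fits $T'\pr\bot$ fits every process, and so preserves $\approx$. Hence $S'\Rel(T'\pr\bot)$. Therefore $\Rel$ is reduction closed, and ${\sim}\subseteq{\Rel}\subseteq{\simeq}$.
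\end{proof}

\subsection{The need for the corrections}
\label{sec:counter}

The following examples play no part in the proof. They show why the rules had to be corrected.

\begin{proposition}
Bisimulation does not imply contextual equivalence for the printed rules of~\cite{HS11}, nor with (A) alone, nor with (A) and (B) alone.
\end{proposition}

\begin{proof}
For the printed rules, $0\then\I$ and $0$ are bisimilar, since neither has a transition. Filter and context give $\I\pr0\red0$, in which $0$ is idle. The uncorrected guard rule then gives the first of the two commitments
\[
\I\pr(0\then\I)\;\red\;0\pr\I\;\red\;0.
\]
However, $\I\pr0$ cannot commit twice. No query rule applies to a process whose components are filters, so each commitment consumes a true filter.

Assume (A), which is the only correction that Lemma~\ref{lem:local} needs. If the context rules cover only outputs, then $C\pr\bot$ has no transition, so it is bisimilar to $\bot$. In parallel with $\st C$, the first process commits and the second does not.

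Finally assume (A) and (B). Fix URIs $p$ and $o$, and let
\[
P=\new{b}(b\;p\;o),\qquad U=\sel{x}\bigl(\I\then\st{(x\;p\;o)}\bigr).
\]
Each transition of the query $(b\;p\;o)$ is an input that mentions $b$. So $P$ has no transition, and $P\sim\bot$. Yet $U$ can guess $b$, and the blank node rule gives
\[
U\pr P\;\red\;\new{b}\bigl(\st{(b\;p\;o)}\pr(b\;p\;o)\bigr)\;\red\;\new{b}\st{(b\;p\;o)}.
\]
By Lemma~\ref{lem:local}, a commitment of $U\pr\bot$ leaves no query, so $U\pr\bot$ cannot commit twice. Hence $P\not\simeq\bot$.
\end{proof}

\section{Conclusion}

Bisimulation is sound for contextual equivalence over the whole syntax of the calculus, given corrections (A) and (B) and either treatment of guessed blank nodes. The proof uses bisimilarity at most twice for each commitment across a link: once to open blank nodes and expose triples, and once to answer a query. The first use is what removes the usual work on extrusion, and it relies on stored triples being persistent.

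Any law of queries that is verified by bisimulation in the corrected calculus may therefore be applied in any context. The individual laws of~\cite{HS11} are not re-examined here. Nor is any claim made for calculi with updates, in which an interaction may delete a triple.

\end{document}
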